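\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\re{{\mathbb{R}}}
\def\ex{{\mathbb{E}}}
\def\tr{\mathop{\rm tr}\nolimits}
\def\um{{\underline{m}}}
\def\om{{\overline{m}}}
\def\cS{{\cal S}}
\def\proof{\noindent{\bf Proof.} }
\def\qed{\hfill$\square$\bigskip}

\title{{\bf Derivative Complexity of a Nested Fixed-Step Nesterov Method for
Smooth Strongly Convex Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subject of this paper is the minimization of a twice continuously
differentiable, strongly convex function with condition number at most
$\kappa$ when the work is measured in exact directional derivatives.
Suppose that the eigenvalues of the Hessian are measured in units of the
strong convexity parameter and that, at every point, the sum of their square
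roots is at most $T$. Given these bounds, a nested version of Nesterov's method
with fixed step lengths in random subspaces reduces the Euclidean distance
to the minimizer by a factor $\epsilon$ with $T\kappa^{o(1)}\ln(1/\epsilon)$
directional derivatives, for any fixed failure probability and up to a factor
$\ln\ln(1/\epsilon)$. The function need not be quadratic, the eigenvectors are
unknown and may change from point to point, and the Hessian need not be Lipschitz
continuous. A version with partial derivatives needs bounds for the diagonal of
the square root of the Hessian. Up to $\kappa^{o(1)}$ and logarithms it matches
the bound for accelerated coordinate descent, and it can be better by a power of
the dimension. The constants in all bounds are very large.
\end{abstract}

\noindent
{\bf Key words:} Accelerated gradient method, random subspaces,
zeroth-order optimization, coordinate descent, complexity

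\section{Introduction}\label{sec1}

Let $f:\re^n\to\re$ be twice continuously differentiable, and let its Hessian
$H(x):=\nabla^2f(x)$ satisfy
\begin{equation}\label{bounds}
\um I\preceq H(x)\preceq \om I\qquad\hbox{for all } x\in\re^n
\end{equation}
with known numbers $0<\um\le\om$. Write $x^*$ for the minimizer,
$\kappa:=\om/\um$, and $\|\cdot\|$ for the Euclidean norm. Starting from
$y^0=x^0$, Nesterov's accelerated gradient method \cite{nesterov} with fixed
parameters $\alpha,\beta$ reads
$$
y^{k+1}=x^k-\alpha\nabla f(x^k),\qquad
x^{k+1}=y^{k+1}+\beta(y^{k+1}-y^k).
\leqno(NAG)
$$

For quadratic $f$, $\kappa\ge28$ and $\epsilon\le1/\kappa$, Hagedorn and Jarre
\cite{hj} show that after $1+\lceil2\sqrt\kappa\ln(2/\epsilon)\rceil$ steps the
mean of the last two iterates is closer to $x^*$ than $x^0$ by a factor
$\epsilon$. They obtain a similar bound for Polyak's method \cite{polyak}.
They also point to two features of applications that their analysis leaves out:
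gradients are replaced with random approximations, and $f$ is not quadratic.

Their proof splits the iteration into one $2\times2$ recursion for each
eigenvalue $\lambda_i(H)$. This splitting reveals some waste. If component $i$
were treated on its own, about $\sqrt{\lambda_i(H)/\um}$ accelerated steps per
digit would suffice, but $(NAG)$ updates it about $\sqrt\kappa$ times.
Suppose that each \emph{directional derivative} $v^T\nabla f(x)$ costs one unit,
as with finite differences, forward-mode differentiation or coordinate methods.
Then $(NAG)$ spends about $n\sqrt\kappa$ units per digit, while the splitting
suggests that
\begin{equation}\label{ideal}
\sum_{i=1}^n\sqrt{\lambda_i(H)/\um}\ =\ \tr\big((H/\um)^{1/2}\big)
\end{equation}
units should be enough. The difference is large when the eigenvalues decay.

A direct use of the splitting requires the eigenvectors, and a non-quadratic
function in general has no fixed eigenvectors at all. It is shown here that
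(\ref{ideal}) is nevertheless attainable for non-quadratic functions, up to a
factor $\kappa^{o(1)}$. The method consists of nested runs of $(NAG)$ in random
subspaces. All step lengths are fixed in advance, and it uses neither function
values nor tests of any kind.

\subsection{Main Results}

Below, $C$ denotes absolute constants whose values may differ from place to
place, and for $t\ge1$
$$
\chi(t):=\exp\Big(C\sqrt{\ln(16t)\,\ln\ln(16t)}\Big).
$$
This function grows more slowly than any positive power of $t$.

\begin{theorem}\label{thm1}
Let $f$ satisfy (\ref{bounds}), let $p\in[\frac12,1]$, and let a number $T$ be
known with
\begin{equation}\label{trace}
\tr\big((H(x)/\um)^p\big)\le T\qquad\hbox{for all } x\in\re^n.
\end{equation}
Put $K:=\chi(\kappa)$ if $p=\frac12$, and $K:=(1/\theta)^{C/\theta}$ if
$\theta:=p-\frac12>0$. Let $\epsilon,\nu\in(0,1)$ and
$R:=\lceil2\ln(1/\epsilon)\rceil$.

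For every $x^{(0)}\in\re^n$, the method $(NEST)$ of Section~\ref{sec.method}
generates a point $x^{(R)}$ that satisfies
$$
\|x^{(R)}-x^*\|\le\epsilon\,\|x^{(0)}-x^*\|
$$
with probability at least $1-\nu$. It evaluates at most
$$
K\,\big(T+\kappa^p\ln(2R/\nu)\big)\,R
$$
directional derivatives, at no more than $K\kappa^pR$ different points.
\end{theorem}

One can always arrange $\kappa^p\le T$, since (\ref{trace}) implies
$H(x)\preceq\um T^{1/p}I$. Thus $p=\frac12$ gives the bound (\ref{ideal}) up to
the factor $\chi(\kappa)\ln(2R/\nu)$. For $p>\frac12$ the factor $K$ depends on
$p$ alone.

As an example, let $1<a<2$, and let the $i$-th largest eigenvalue of $H(x)$ be at
most $\um(n/i)^a$ for all $x$. For $\frac12<p<\frac1a$ one may take $\kappa=n^a$
and $T=n/(1-ap)$. As long as $\ln(2R/\nu)\le n^{1-ap}$, Theorem~\ref{thm1} gives
$O(n)$ directional derivatives per digit. This is the cost of a bounded number
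of gradients, although the condition number may be almost $n^2$. The bound for
$(NAG)$ is $n^{1+a/2}$. The bound for accelerated coordinate descent is of order
$n^{(1+a)/2}$ at least when the eigenvalue bounds are attained by a Hessian with
constant diagonal.

\bigskip

The same analysis applies to partial derivatives
(Theorem~\ref{thm2} in Section~\ref{sec.coord}). Then $T$ is the sum of known
bounds for the diagonal entries of $(H(x)/\um)^p$, and two logarithmic factors
appear. Section~\ref{sec.cor} draws consequences for exact function values, for
convex functions that are not strongly convex, and for the arithmetic cost of
regularized regression with a smooth convex loss.

\subsection{Related work}

With random directions, Nesterov and Spokoiny \cite{ns} need $O(n\sqrt\kappa)$
evaluations per digit. Recent work on exact function values in terms of $n$ and
$\kappa$ is found in \cite{wu}, and a single-loop version of $(NAG)$ in random
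subspaces in \cite{omiya}. With $L_i:=\sup_xH(x)_{ii}$, accelerated coordinate
descent needs $O(\sqrt{n\sum_iL_i/\um})$ partial derivatives per digit
\cite{ls}, which was improved to $O(\sum_i\sqrt{L_i/\um})$ in
\cite{allen,stich}. If $H(x)\preceq A$ for one matrix $A$ with known
eigenvectors, then the latter methods, run in the eigenbasis, need
$O(\tr((A/\um)^{1/2}))$ directional derivatives per digit. Theorem~\ref{thm1}
needs neither such a matrix nor any eigenvectors.

The closest work is by Yue, Yang, Fang and Lin \cite{yue}, who proposed
$\sup_x\tr(H(x)^p)$ as the measure of dimension in zeroth-order optimization.
For quadratic functions they state the bound (\ref{ideal}), up to logarithms.
For convex functions with a Lipschitz continuous Hessian and
$\tr(H(x)^{1/2})\le E$ they state the bound
$\tilde O(E\epsilon^{-1/2}+n\epsilon^{-2/7})$ for accuracy $\epsilon$ in the
function value. Corollary~\ref{cor.convex} removes both the Lipschitz condition
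and the factor $\epsilon^{-2/7}$, with $\epsilon^{-o(1)}$ in place of the
logarithms. The results of \cite{yue} are not used here.

No novelty is claimed for quadratic functions. For linear systems, multi-level
sketched preconditioners give running times that depend on averaged condition
numbers \cite{dmy,ds}, and the recursion over regularization parameters used
below is modeled on these solvers. Their proofs rest on spectral approximations
of one fixed matrix. For stochastic gradients on quadratic functions with
power-law spectra, Yarotsky \cite{yarotsky} obtains acceleration from a large
number of momentum terms.

Several ingredients are borrowed. The subproblems combine dual smoothing
\cite{smoothing} with the multiplier update of \cite{rockafellar}. That the
\emph{gradient} at the solution of a randomly projected problem can be accurate
even when the point is not was observed in \cite{zhang13,lacotte}. Gaussian
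widths and repeated re-centering are used for sketched least squares problems in
\cite{pilanci}. Lemma~\ref{lem.nag} is a routine estimate for gradient errors,
compare \cite{schmidt}. The proof of Lemma~\ref{lem.coord} adapts the covering
argument of \cite{zhang02} and the level set argument of \cite{haviv}.

\section{Analysis of the nested method}

The proof of Theorem~\ref{thm1} proceeds as follows.
\begin{enumerate}
\item Section~\ref{sec.sub} introduces dual proximal subproblems with a parameter
$\lambda$. They are trivial for $\lambda\gg\om$, and for $\lambda=\um$ their
solution halves the distance to $x^*$.
\item Section~\ref{sec.method} defines the method. It solves each subproblem by
$(NAG)$ in a random subspace, and obtains the required gradients from
subproblems with a larger $\lambda$.
\item Section~\ref{sec.sketch} shows that, by (\ref{trace}), a few random
directions preserve all inner products on a level set of the subproblem.
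\item Section~\ref{sec.level} deduces that the iteration in the subspace
simulates an inexact run of $(NAG)$ in $\re^n$, and that errors do not accumulate
from level to level.
\item Section~\ref{sec.count} counts the derivatives.
\end{enumerate}
Steps 3 and 4 take the place of the matrix approximations available in the
quadratic case, and they contain the new arguments.

\subsection{The subproblems}\label{sec.sub}

Let $f^*(g):=\sup_x\{g^Tx-f(x)\}$. By (\ref{bounds}), $f^*$ is finite,
differentiable and $1/\om$-strongly convex, and $\nabla f^*$ is the inverse map
of $\nabla f$. For $\lambda>0$, a \emph{center} $z\in\re^n$ and an \emph{anchor}
$a\in\re^n$ define
\begin{gather*}
\Phi_{\lambda,z,a}(g):=f^*(g)-z^Tg+\tfrac1{2\lambda}\|g-a\|^2,\qquad
F_{\lambda,a}(z):=-\min\Phi_{\lambda,z,a},\\
\Delta_{\lambda,z,a}(g):=
\sqrt{2\lambda\,\big(\Phi_{\lambda,z,a}(g)-\min\Phi_{\lambda,z,a}\big)} .
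\end{gather*}
Let $\bar g$ be the minimizer of $\Phi_{\lambda,z,a}$. As $F_{\lambda,a}$ is the
conjugate of a strongly convex function, the optimality condition gives
\begin{equation}\label{opt}
\nabla F_{\lambda,a}(z)=\bar g=\nabla f(\bar x),\qquad\hbox{where}\quad
\bar x:=z-(\bar g-a)/\lambda .
\end{equation}
The inverse function theorem, applied to
$\bar x+\nabla f(\bar x)/\lambda=z+a/\lambda$, shows that $F_{\lambda,a}$ is twice
continuously differentiable with
\begin{equation}\label{hessF}
\nabla^2F_{\lambda,a}(z)=\lambda H(\bar x)\big(H(\bar x)+\lambda I\big)^{-1},
\qquad 0\preceq\nabla^2F_{\lambda,a}(z)\preceq\lambda I .
\end{equation}
Expanding $\Phi_{\lambda,z,a}$ about $\bar g$ yields
\begin{equation}\label{gap}
\Delta_{\lambda,z,a}(g)^2=2\lambda D(g)+\|g-\bar g\|^2,
\end{equation}
where $D(g):=f^*(g)-f^*(\bar g)-\bar x^T(g-\bar g)\ge0$.

Fix $\delta\in(0,1)$. A vector $g$ is called \emph{accurate for $(\lambda,z,a)$}
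if
$$
\Delta_{\lambda,z,a}(g)\le\delta\,\Delta_{\lambda,z,a}(a).
$$

\begin{lemma}\label{lem.ends}
{\rm(a)} If $\lambda\ge\om/\delta$, then $\nabla f(z)$ is accurate for
$(\lambda,z,a)$.

\noindent
{\rm(b)} If $g$ is accurate for $(\um,z,0)$, then
$\|z-g/\um-x^*\|\le(\frac12+\delta)\|z-x^*\|$.
\end{lemma}

\proof
(a) Let $g:=\nabla f(z)$ and $t:=\|g-a\|$. Since $\nabla f^*(g)=z$, strong
convexity gives for all $g'$
$$
\Phi(g')-\Phi(g)\ge\frac{\|g'-g\|^2}{2\om}+\frac{\|g'-a\|^2-t^2}{2\lambda}.
$$
The minimum of the right hand side is
$\frac{t^2}{2(\lambda+\om)}-\frac{t^2}{2\lambda}$, so
$\Delta(g)^2\le t^2\om/(\lambda+\om)$. The choice $g'=a$ then gives
$$
\Delta(a)^2-\Delta(g)^2\ \ge\ t^2\,\frac{\lambda-\om}{\om}\ \ge\
\Delta(g)^2\,\frac{\lambda^2-\om^2}{\om^2}.
$$
Hence $\Delta(g)\le(\om/\lambda)\Delta(a)$.

(b) From $f^*(g')\ge f^*(0)+g'^Tx^*$ it follows that
$$
\Phi(0)-\Phi(g')\le g'^T(z-x^*)-\tfrac1{2\um}\|g'\|^2\le\tfrac\um2\|z-x^*\|^2
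$$
for all $g'$. Thus $\Delta(0)\le\um\|z-x^*\|$, and
$\|g-\bar g\|\le\delta\um\|z-x^*\|$ by (\ref{gap}). For $\bar x=z-\bar g/\um$,
strong convexity of $f$ gives
$$
(z-x^*)^T(\bar x-x^*)=\|\bar x-x^*\|^2+\tfrac1\um\nabla f(\bar x)^T(\bar x-x^*)
\ge2\|\bar x-x^*\|^2 .
$$
So $\|\bar x-x^*\|\le\frac12\|z-x^*\|$, and the claim follows.
\qed

\subsection{The method and its parameters}\label{sec.method}

Assume first that $\theta=p-\frac12>0$. The case $p=\frac12$ is reduced to this
one in Section~\ref{sec.count}. Put
\begin{gather*}
s:=(310/\theta)^{2/\theta},\qquad \delta:=s^{-7},\qquad\eta:=s^{-40},\\
N:=\lceil11\,s\ln s\rceil,\qquad M:=14(N+1),\\
\lambda_j:=\um\,s^{2j},\qquad\alpha_j:=\frac1{(s^2+1)\lambda_j},\qquad
\beta:=\frac{\sqrt{s^2+1}-1}{\sqrt{s^2+1}+1}.
\end{gather*}
Note that $s\ge100$. Let $J$ be the smallest integer with
$\lambda_J\ge\om/\delta$. For $0\le j<J$ put
$$
d_j:=T\,s^{-2pj},\qquad\nu_j:=\frac{\nu}{2R\,(2M)^j},\qquad
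n_j:=\big\lceil C_0\,\eta^{-2}\big(d_j+\ln(2/\nu_j)\big)\big\rceil ,
$$
where $C_0$ is a sufficiently large absolute constant.

The procedures $P_j(z,a)$ below are meant to return a vector that is accurate for
$(\lambda_j,z,a)$. Every returned vector is the gradient of $f$ at some point,
and every anchor is zero or such a gradient. \emph{These gradients are not
computed; only the points are stored.} Multiplying such a gradient by a matrix
with $n_j$ rows takes $n_j$ directional derivatives.

\bigskip

\noindent{\bf Procedure $P_J(z,a)$.} Return $\nabla f(z)$.

\medskip

\noindent{\bf Procedure $P_j(z,a)$ for $0\le j<J$.}
\begin{enumerate}
\item Draw a new matrix $G\in\re^{n_j\times n}$ with independent normal entries
of mean $0$ and variance $1/n_j$. Set $\hat x:=0\in\re^{n_j}$ and $b:=a$.
\item Carry out the following \emph{pass} 14 times. Set
$\hat x^0:=\hat y^0:=\hat x$. For $k=0,\dots,N$ let
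\begin{align*}
g^k&:=P_{j+1}(z+G^T\hat x^k,\,b),\\
\hat y^{k+1}&:=\hat x^k-\alpha_j\big(Gg^k-Ga+\lambda_j\hat x^k\big),\\
\hat x^{k+1}&:=\hat y^{k+1}+\beta(\hat y^{k+1}-\hat y^k).
\end{align*}
At the end of the pass set $\hat x:=\hat x^N$ and $b:=g^N$.
\item Return $b$.
\end{enumerate}
The outer iteration is
$$
x^{(t+1)}:=x^{(t)}-\tfrac1\um\,P_0(x^{(t)},0),\qquad t=0,\dots,R-1.
\leqno(NEST)
$$
Here the returned gradient is computed in full, by $n$ partial derivatives.
A call of $P_j$ with $j<J$ makes $M$ calls of $P_{j+1}$ and itself evaluates at
most $(M+1)n_j$ directional derivatives.

The following property of $(NAG)$ is proved in the Appendix.

\begin{lemma}\label{lem.nag}
Let $h$ be twice continuously differentiable with
$I\preceq\nabla^2h\preceq(s^2+1)I$ and minimizer $x_h$. Apply $(NAG)$ to $h$ with
$\alpha=1/(s^2+1)$ and the above $\beta$. If the gradients at
$x^0,\dots,x^{k-1}$ have errors of norm at most $\xi$, then
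$$
\|x^k-x_h\|\le\tau_k\|x^0-x_h\|+3\xi,
$$
where $\tau_k\le1.01\,s$ for all $k$, and $\tau_N\le s^{-4}$.
\end{lemma}

\subsection{On the size of the level sets}\label{sec.sketch}

In this section and the next, one call $P_j(z,a)$ with $j<J$ is fixed.
Replacing $f$ with $f/\lambda_j$ divides all gradients, anchors, parameters
$\lambda_i$ and functions $\Delta$ by $\lambda_j$, and it changes none of the
points. Therefore assume
$$
\lambda_j=1,\qquad\lambda_{j+1}=s^2 .
$$
Let $\Delta,\bar g,\bar x,D$ refer to the subproblem $(1,z,a)$, and put
$$
d:=d_j,\qquad r:=\Delta(a),\qquad\cS:=\{u\in\re^n:\ \Delta(\bar g+u)\le r\}.
$$
By (\ref{gap}), $\cS$ is a compact set that contains $0$ and lies in the ball of
radius $r$. The matrix $G$ of the call is \emph{good} if
\begin{equation}\label{good}
|u^T(G^TG-I)u'|\le\eta\,r^2\qquad\hbox{for all } u,u'\in\cS .
\end{equation}

The set $\cS$ is controlled by the function
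$$
\psi(v):=F_{1,a}(z+v)-F_{1,a}(z)-\bar g^Tv,
$$
which satisfies $\psi(0)=0$ and $\nabla\psi(0)=0$. Indeed, for every $g$,
$$
F_{1,a}(z+v)\ \ge\ v^Tg-\Phi_{1,z,a}(g)\ =\ v^Tg+F_{1,a}(z)-\tfrac12\Delta(g)^2,
$$
and hence
\begin{equation}\label{fenchel}
v^Tu\le\psi(v)+\tfrac12r^2\qquad\hbox{for all } u\in\cS,\ v\in\re^n .
\end{equation}
Moreover $t/(1+t)\le t^p$ for $t\ge0$. So by (\ref{hessF}), for each $v$ there
is a point $x$ with
\begin{equation}\label{hesspsi}
0\preceq\nabla^2\psi(v)\preceq H(x)^p=s^{-2pj}\,(H(x)/\um)^p .
\end{equation}
In particular $\tr\nabla^2\psi\le d$ everywhere.

\begin{lemma}\label{lem.gauss}
For given $z$ and $a$, the matrix $G$ is good with probability at least
$1-\nu_j$.
\end{lemma}

\proof
For $r=0$ there is nothing to prove, so let $r>0$. Let $\gamma$ be a standard
normal vector in $\re^n$, and let
$w({\cal T}):=\ex\sup_{u\in{\cal T}}\gamma^Tu$ be the Gaussian width of a bounded
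set $\cal T$. As $\nabla^2\psi$ is bounded, Gaussian integration by parts gives
for $t\ge0$
$$
\frac{\rm d}{{\rm d}t}\,\ex\,\psi(t\gamma)=\ex\,\gamma^T\nabla\psi(t\gamma)
=t\,\ex\tr\nabla^2\psi(t\gamma)\le t\,d .
$$
Thus $\ex\,\psi(t\gamma)\le\frac12t^2d$, and (\ref{fenchel}) yields
$t\,w(\cS)\le\frac12(t^2d+r^2)$. With $t=r/\sqrt d$,
$$
w(\cS)\le r\sqrt d .
$$

The matrix deviation inequality (\cite{liaw}, see also
\cite[Section 9.1]{vershynin}) states the following. If ${\cal T}\subset\re^n$
is bounded and contains $0$, and $t\ge1$, then with probability at least
$1-2e^{-t^2}$
$$
\sup_{v\in{\cal T}}\big|\,\|Gv\|-\|v\|\,\big|\le
\frac{C}{\sqrt{n_j}}\Big(w({\cal T})+t\sup_{v\in{\cal T}}\|v\|\Big).
$$
Apply it with $t^2=\ln(2/\nu_j)$ to ${\cal T}:=\cS+\cS-\cS$. This set has width at
most $3r\sqrt d$ and lies in the ball of radius $3r$. For $C_0$ large enough the
right hand side is at most $0.4\,\eta r$. For $u,u'\in\cS$ the vectors
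$v=u\pm u'$ belong to $\cal T$ and have norm at most $2r$, so that
$\big|\|Gv\|^2-\|v\|^2\big|\le0.4\,\eta r\cdot5r=2\eta r^2$. Polarization gives
(\ref{good}).
\qed

Only the Laplacian of $\psi$ enters this proof. For this reason the eigenvectors
of $H(x)$ are allowed to vary.

\subsection{From one level to the next}\label{sec.level}

A pass with inner anchor $b$ will be compared with $(NAG)$ for the function
$$
h_b(x):=F_{s^2,b}(x)-a^Tx+\tfrac12\|x-z\|^2 .
$$
By (\ref{hessF}), $I\preceq\nabla^2h_b\preceq(s^2+1)I$. Let $x_b$ be the
minimizer of $h_b$.

\begin{lemma}\label{lem.compare}
For all $b,x,g\in\re^n$,
\begin{align}
\Delta(g)&\le\Delta(b)/s+2\,\Delta_{s^2,x,b}(g)+2s^2\|x-x_b\|,\label{A}\\
\|x_b-\bar x\|&\le\Delta(b)/s,\label{A2}\\
\Delta_{s^2,x,b}(b)&\le s\,\Delta(b)+s^2\|x-\bar x\|.\label{B}
\end{align}
\end{lemma}

\proof
Let $g_b:=\nabla F_{s^2,b}(x_b)$, the minimizer of $\Phi_{s^2,x_b,b}$.
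The condition $\nabla h_b(x_b)=0$ reads $x_b=z-(g_b-a)$. Expanding $\|g-a\|^2$
about $g_b$ therefore gives
$$
\Psi(g):=\tfrac12\Delta(g)^2+\tfrac1{2s^2}\|g-b\|^2
=\Phi_{s^2,x_b,b}(g)+\tfrac12\|g-g_b\|^2+\hbox{const}.
$$
So $g_b$ minimizes $\Psi$, and by (\ref{gap}),
$\Psi(g_b)\le\Psi(\bar g)\le\Delta(b)^2/(2s^2)$.

Put $t:=\Delta_{s^2,x,b}(g)+s^2\|x-x_b\|$. By (\ref{gap}) and (\ref{hessF}),
$$
\|g-g_b\|\le\|g-\nabla F_{s^2,b}(x)\|+s^2\|x-x_b\|\le t .
$$
Since $\Phi_{s^2,x_b,b}(g)=\Phi_{s^2,x,b}(g)+(x-x_b)^Tg$, it follows that
$$
\Psi(g)-\Psi(g_b)\le\tfrac1{2s^2}\Delta_{s^2,x,b}(g)^2
+(x-x_b)^T(g-g_b)+\tfrac12\|g-g_b\|^2\le2t^2 .
$$
Hence $\Delta(g)^2\le2\Psi(g)\le\Delta(b)^2/s^2+4t^2$, which implies (\ref{A}).
For $x=x_b$ and $g=g_b$ one has $t=0$. Together with
$x_b-\bar x=\bar g-g_b$ and (\ref{gap}) this gives (\ref{A2}).

Finally, for every $g$,
\begin{align*}
\Phi_{s^2,x,b}(b)-\Phi_{s^2,x,b}(g)
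&=D(b)-D(g)+(x-\bar x)^T(g-b)-\tfrac1{2s^2}\|g-b\|^2\\
&\le D(b)+\tfrac{s^2}2\|x-\bar x\|^2 .
\end{align*}
As $2D(b)\le\Delta(b)^2$, this proves (\ref{B}).
\qed

The next lemma is the core of the proof. The same $\delta$ appears in its
hypothesis and in its conclusion.

\begin{lemma}\label{lem.level}
Suppose that $G$ is good and that each of the $M$ calls of $P_{j+1}$ returns a
vector that is accurate for its own subproblem. Then $P_j(z,a)$ returns a vector
that is accurate for $(\lambda_j,z,a)$.
\end{lemma}

\proof
If $r=0$, then $a=\bar g=\nabla f(z)$, and $a$ is the only accurate vector for
$(s^2,z,a)$. So all $g^k$ equal $a$, all $\hat x^k$ vanish, and $a$ is returned.
From now on let $r>0$.

\medskip\noindent{\em Virtual iterates.}
With the vectors $g^k$ that the procedure actually receives, define points in
$\re^n$ by
\begin{equation}\label{virtual}
y^{k+1}:=x^k-\alpha_j\big(g^k-a+x^k-z\big),\qquad
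x^{k+1}:=y^{k+1}+\beta(y^{k+1}-y^k).
\end{equation}
The first pass starts at $x^0=y^0=z$, and each later pass starts with both points
equal to the $x^N$ of the previous one. These points are never computed.
By linearity $\hat x^k=G(x^k-z)$. With $B:=G^TG-I$, the center passed to
$P_{j+1}$ is therefore
$$
z+G^T\hat x^k=x^k+\zeta^k,\qquad\zeta^k:=B(x^k-z).
$$
The norm of $\zeta^k$ need not be small, but it will turn out that $\zeta^k$ is
almost orthogonal to $\cS$. Abbreviate
$$
\Delta_k:=\Delta_{s^2,x^k,b},\qquad\tilde\Delta_k:=\Delta_{s^2,x^k+\zeta^k,b}.
$$
The hypothesis says that $\tilde\Delta_k(g^k)\le\delta\tilde\Delta_k(b)$.
By (\ref{opt}) and (\ref{gap}), recursion (\ref{virtual}) is $(NAG)$ for $h_b$
with a gradient error of norm at most $\Delta_k(g^k)$ at $x^k$.

\medskip\noindent{\em The induction.}
Number the passes by $\ell=0,\dots,13$, and in pass $\ell$ put
$\rho:=s^{-\ell/2}r$, so that $s^{-7}r\le\rho\le r$. It will be shown, in
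chronological order, that in each pass
\begin{gather}
\Delta(b)\le\rho,\qquad\|x^0-\bar x\|\le\rho,\label{I}\\
\Delta_k(g^k)\le s^{-3}\rho,\qquad\Delta(g^k)\le3s^3r\qquad(0\le k\le N).
\label{II}
\end{gather}
In the first pass (\ref{I}) holds because $b=a$ and
$\|z-\bar x\|=\|a-\bar g\|\le r$.

Fix a pass that satisfies (\ref{I}) and an index $k$. Assume (\ref{II}) for all
earlier steps, including those of earlier passes. By (\ref{A2}),
$\|x^0-x_b\|\le1.01\rho$. Lemma~\ref{lem.nag} gives
\begin{equation}\label{dist}
\|x^k-x_b\|\le1.01\,\tau_k\rho+3s^{-3}\rho\le1.1\,s\rho ,
\end{equation}
and so $\|x^k-\bar x\|\le1.2\,s\rho$. Now (\ref{A}) and (\ref{B}) yield
\begin{equation}\label{apriori}
\Delta(g)\le2\Delta_k(g)+2.5\,s^3\rho\quad\hbox{for all } g,\qquad\quad
\Delta_k(b)\le2s^3\rho .
\end{equation}

\medskip\noindent{\em The effect of $\zeta^k$.}
The function $\Delta^2$ is convex and vanishes at $\bar g$. So for every $g$, the
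vector $g-\bar g$ divided by $\max\{1,\Delta(g)^2/r^2\}$ lies in $\cS$. Thus, for
all $v$ and $g$,
\begin{equation}\label{extend}
|v^T(g-\bar g)|\le\max\{1,\Delta(g)^2/r^2\}\cdot\max_{u\in\cS}|v^Tu| .
\end{equation}
Fix $u\in\cS$. For each earlier vector $g^i$, write
$g^i-a=(g^i-\bar g)-(a-\bar g)$. Then (\ref{good}), (\ref{II}) and (\ref{extend})
with $v=Bu$ give
$$
|u^TB(g^i-a)|\le(9s^6+1)\eta r^2\le\xi:=10\,s^6\eta r^2 .
$$
Apply the affine map $x\mapsto u^TB(x-z)$ to (\ref{virtual}). This shows that the
numbers $u^T\zeta^i$ are iterates of $(NAG)$ for the function $\frac12t^2$ of one
variable, with gradient errors at most $\xi$. They start at $0$. By
Lemma~\ref{lem.nag}, their absolute value at the start of each pass up to the
present one is at most $4\xi$, because $4s^{-4}\xi+3\xi\le4\xi$. By the same
lemma,
$$
|u^T\zeta^k|\le4.04\,s\,\xi+3\xi\le5s\,\xi\le\tfrac12s^8\eta r^2 .
$$
This holds for every $u\in\cS$. With $\eta=s^{-40}$ and $\vartheta:=s^{-11}r$,
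inequalities (\ref{extend}) and (\ref{apriori}) now give, for all $g\in\re^n$,
\begin{equation}\label{perturb}
\begin{split}
2s^2\,|(g-\bar g)^T\zeta^k|&\le s^{-30}\max\{r^2,\Delta(g)^2\}\\
&\le s^{-30}\big(8\Delta_k(g)^2+12.5\,s^6r^2\big)
\le\tfrac12\Delta_k(g)^2+\vartheta^2 .
\end{split}
\end{equation}

\medskip\noindent{\em Transfer of accuracy.}
By definition, $\tilde\Delta_k(g)^2$ equals
$\Delta_k(g)^2-2s^2(g-\bar g)^T\zeta^k$ minus the minimum of this expression over
$g$. By (\ref{perturb}) and $\min\Delta_k=0$, that minimum lies in
$[-\vartheta^2,\vartheta^2]$. Hence, on all of $\re^n$,
$$
\tfrac12\Delta_k^2-2\vartheta^2\ \le\ \tilde\Delta_k^2\ \le\
\tfrac32\Delta_k^2+2\vartheta^2 .
$$
The hypothesis $\tilde\Delta_k(g^k)\le\delta\tilde\Delta_k(b)$ thus implies
$\Delta_k(g^k)^2\le3\delta^2\Delta_k(b)^2+8\vartheta^2$. With (\ref{apriori}),
$\delta=s^{-7}$ and $r\le s^7\rho$,
$$
\Delta_k(g^k)\le2\delta\,\Delta_k(b)+3\vartheta\le7s^{-4}\rho\le s^{-3}\rho .
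$$
Then (\ref{apriori}) gives $\Delta(g^k)\le3s^3r$, and (\ref{II}) is proved.

\medskip\noindent{\em End of a pass.}
For $k=N$, (\ref{dist}) gives $\|x^N-x_b\|\le4s^{-3}\rho$. By (\ref{A}) and
(\ref{A2}),
$$
\Delta(g^N)\le\frac\rho s+\frac{2\rho}{s^3}+\frac{8\rho}s\le\frac{10\rho}s,
\qquad\|x^N-\bar x\|\le\frac{4\rho}{s^3}+\frac\rho s\le\frac{10\rho}s .
$$
As $10/s\le s^{-1/2}$, this is (\ref{I}) for the next pass. After 14 passes,
$\Delta(b)\le s^{-7}r=\delta\Delta(a)$.
\qed

\subsection{On the number of derivatives}\label{sec.count}

The method makes exactly $RM^j$ calls of $P_j$. The matrix $G$ of a call is
independent of the arguments of that call. By Lemma~\ref{lem.gauss}, the
probability that some matrix is not good is at most
$$
\sum_{j<J}RM^j\nu_j\le\frac\nu2\sum_{j\ge0}2^{-j}=\nu .
$$
Suppose that all matrices are good. The calls of $P_J$ return accurate vectors by
Lemma~\ref{lem.ends}(a). By Lemma~\ref{lem.level} and downward induction on $j$,
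so do all other calls. By Lemma~\ref{lem.ends}(b), each step of $(NEST)$ multiplies
the distance to $x^*$ by at most $\frac12+\delta\le e^{-1/2}$. So $R$ steps
multiply it by at most $\epsilon$.

For the count, note that $M\le155\,s\ln s$ and
$$
155\ln s=\tfrac{310}\theta\ln\tfrac{310}\theta\le\big(\tfrac{310}\theta\big)^2
=s^\theta .
$$
Hence $M\le s^{1+\theta}=s^{2p}s^{-\theta}\le\frac14s^{2p}$. For $j<J$ one has
$s^{2j}<s^7\kappa$, and therefore
\begin{equation}\label{count}
M^jd_j\le4^{-j}\,T,\qquad M^j\le4^{-j}s^7\kappa^p,\qquad
\ln(2/\nu_j)\le(1+j)\,s\ln(2R/\nu).
\end{equation}
The last inequality follows from $\ln(2/\nu_j)=\ln(4R/\nu)+j\ln(2M)$ and
$2M\le s^2$. Also $n\le T$ by (\ref{bounds}) and (\ref{trace}). So one step of
$(NEST)$ takes at most
$$
n+\sum_{j<J}M^j(M+1)\,n_j\ \le\ C\,s^{90}\big(T+\kappa^p\ln(2R/\nu)\big)
$$
directional derivatives. All of them are taken at centers of calls of $P_J$, of
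which there are $M^J\le s^9\kappa^p$ per step. Every fixed power of $s$ is at
most $(1/\theta)^{C/\theta}$. This proves Theorem~\ref{thm1} for $p>\frac12$.

For $p=\frac12$, put $\Lambda:=\ln(16\kappa)\ge e$ and
$\theta:=\frac12\sqrt{(\ln\Lambda)/\Lambda}\le\frac12$. Since
$$
(H(x)/\um)^{1/2+\theta}\preceq\kappa^\theta\,(H(x)/\um)^{1/2},
$$
the method can be run with the exponent $\frac12+\theta$ and the bound
$\kappa^\theta T$. This defines $(NEST)$ for $p=\frac12$. The bounds of
Theorem~\ref{thm1} then hold with $K=\kappa^\theta(1/\theta)^{C/\theta}$. Finally,
$\theta\ln\kappa\le\frac12\sqrt{\Lambda\ln\Lambda}$ and
$\theta^{-1}\ln(1/\theta)\le4\sqrt{\Lambda\ln\Lambda}$, so $K\le\chi(\kappa)$.
This completes the proof of Theorem~\ref{thm1}.
\qed

\subsection{Partial derivatives}\label{sec.coord}

Now suppose that numbers $t_1,\dots,t_n$ are known with
\begin{equation}\label{diag}
\big[(H(x)/\um)^p\big]_{ii}\le t_i\quad\hbox{for all $x$ and $i$,}
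\qquad\quad T:=\sum_{i=1}^nt_i .
\end{equation}
This implies (\ref{trace}). Put $\pi_i:=t_i/T$. The \emph{coordinate version} of
$(NEST)$ differs only in the choice of $G$. Let
$$
n_j:=\min\big\{n,\ \lceil C_0\,\eta^{-5}d_j\ln(2n)\ln(2n/\nu_j)\rceil\big\}.
$$
If $n_j=n$, take $G=I$. Otherwise the $n_j$ rows of $G$ are independent, and each
equals $e_i^T/\sqrt{n_j\pi_i}$ with probability $\pi_i$, where $e_i$ is the
$i$-th unit vector.

\begin{lemma}\label{lem.coord}
Lemma~\ref{lem.gauss} also holds for the coordinate version.
\end{lemma}

\proof
Use the notation of Section~\ref{sec.sketch}. One may assume $r>0$ and $n_j<n$,
so that $d\le n$. By (\ref{hesspsi}) and (\ref{diag}),
$\partial_i^2\psi\le d\,\pi_i$ everywhere.

\medskip\noindent{\em Covering.}
Let $u\in\cS$ and $\omega>0$. The function $\varphi(v):=\psi(v)-u^Tv$ vanishes at
$0$, and $\varphi\ge-\frac12r^2$ by (\ref{fenchel}). Start at $v=0$. As long as
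some $i$ satisfies $|\partial_i\varphi(v)|>\omega r\sqrt{\pi_i}$, change $v_i$ by
$\omega r/(d\sqrt{\pi_i})$ in the direction of descent. Each such move lowers
$\varphi$ by at least $\omega^2r^2/(2d)$, so there are at most $d/\omega^2$
moves. The final $v$ belongs to a set of at most $(2n+1)^{d/\omega^2}$ vectors
that does not depend on $u$, and
\begin{equation}\label{net}
|u_i-\partial_i\psi(v)|\le\omega r\sqrt{\pi_i}\qquad\hbox{for all } i .
\end{equation}
For $\omega>\sqrt d$ no move is possible. As $\nabla\psi(0)=0$, this shows
$|u_i|\le r\sqrt{d\pi_i}$.

For functions on $\{1,\dots,n\}$, let $\mathsf P$ be the mean with weights $\pi_i$,
and let $\hat{\mathsf P}$ be the mean over the $n_j$ sampled indices. For
$u,u'\in\cS$ put $V_\pm(i):=(u_i\pm u_i')/(2r\sqrt{\pi_i})$. Then
$$
u^T(G^TG-I)u'=r^2\,(\hat{\mathsf P}-\mathsf P)(V_+^2-V_-^2).
$$
With $\gamma:=\eta/32$, it suffices to show
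$|(\hat{\mathsf P}-\mathsf P)V^2|\le16\gamma$ for all functions $V$ of this form.
They satisfy $\mathsf PV^2\le1$ and $|V|\le\sqrt d$.

\medskip\noindent{\em Level sets.}
Let $\sigma_l:=\gamma(1+\gamma)^l$, and consider the indices $l\ge0$ with
$\sigma_l<\sqrt d$. There are at most $L:=\gamma^{-2}\ln(2n)$ of them. For each
such $l$, (\ref{net}) with $\omega=\omega_l:=\gamma\sigma_l/2$ provides a function
$V_l$ with $|V-V_l|\le\omega_l$. The set $I_l:=\{|V_l|>\sigma_l+\omega_l\}$
satisfies
\begin{equation}\label{sandwich}
\{|V|>\sigma_{l+1}\}\subset I_l\subset\{|V|>\sigma_l\},
\end{equation}
and it belongs to a family of at most $2(2n+1)^{8d/(\gamma\sigma_l)^2}$ sets that
depends neither on $V$ nor on $G$.

For a fixed set $I$ and $\tau>0$, Bernstein's inequality shows that
\begin{equation}\label{bern}
|(\hat{\mathsf P}-\mathsf P)\mathbf 1_I|\le\gamma\,\mathsf P\mathbf 1_I+\tau
\end{equation}
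fails with probability at most $2\exp(-n_j\gamma\tau/3)$. Use
$\tau=\tau_l':=1/(L\sigma_l^2)$ for the $l$-th family. For $C_0$ large enough,
$$
n_j\ge3L\gamma^{-1}d\,\big(8\gamma^{-2}\ln(2n+1)+\ln(4L/\nu_j)\big).
$$
So (\ref{bern}) fails somewhere in the $l$-th family with probability at most
$4\exp(-d\sigma_l^{-2}\ln(4L/\nu_j))\le\nu_j/L$. With probability at least
$1-\nu_j$ it holds in all families. Assume this.

Put $Z:=\sum_l(\sigma_{l+1}^2-\sigma_l^2)\mathbf 1_{I_l}$, and note that
$\sigma_{l+1}^2-\sigma_l^2\le3\gamma\sigma_l^2$. By (\ref{sandwich}), $Z=0$ where
$|V|\le\gamma$, and $\sigma_l^2\le Z+\gamma^2\le\sigma_{l+1}^2$ where
$\sigma_l<|V|\le\sigma_{l+1}$. Hence $|Z-V^2|\le3\gamma V^2+\gamma^2$ everywhere.
It follows that $|\mathsf P(Z-V^2)|\le4\gamma$ and $\mathsf PZ\le2$. Then
(\ref{bern}) gives
$$
|(\hat{\mathsf P}-\mathsf P)Z|\le\gamma\,\mathsf PZ
+\sum_l3\gamma\sigma_l^2\tau_l'\le5\gamma .
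$$
Altogether,
$|(\hat{\mathsf P}-\mathsf P)V^2|\le3\gamma\,\hat{\mathsf P}V^2+10\gamma$. This
implies first $\hat{\mathsf P}V^2\le2$ and then the bound $16\gamma$.
\qed

Lemma~\ref{lem.level} uses no property of $G$ other than (\ref{good}). So the
argument of Section~\ref{sec.count} applies again. By (\ref{count}), one step of
the coordinate version takes at most
$Cs^{203}\big(\kappa^p+T\ln(2n)\ln(2nR/\nu)\big)$ partial derivatives. For
$p=\frac12$ the method is run with the exponent $\frac12+\theta$ and the numbers
$\kappa^\theta t_i$. This proves the second main result.

\begin{theorem}\label{thm2}
Let $f$ satisfy (\ref{bounds}) and (\ref{diag}) with $p\in[\frac12,1]$ and known
$t_i$. Let $K,\epsilon,\nu,R$ be as in Theorem~\ref{thm1}. For every $x^{(0)}$,
the coordinate version of $(NEST)$ achieves
$\|x^{(R)}-x^*\|\le\epsilon\|x^{(0)}-x^*\|$ with probability at least $1-\nu$.
It evaluates at most
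$$
K\,\big(\kappa^p+T\ln(2n)\ln(2nR/\nu)\big)\,R
$$
partial derivatives.
\end{theorem}

Since $[H^{1/2}]_{ii}\le\sqrt{H_{ii}}$, the choice $t_i=\sqrt{L_i/\um}$ is always
admissible for $p=\frac12$. It recovers the bound of \cite{allen,stich} up to
$\chi(\kappa)$ and logarithms. Much smaller numbers $t_i$ can be admissible when
the dominant eigenvectors are spread over many coordinates, as in
Corollary~\ref{cor.erm} below.

\subsection{Consequences}\label{sec.cor}

\begin{corollary}\label{cor.values}
Let $\epsilon'>0$. In Theorems~\ref{thm1} and~\ref{thm2}, each derivative can be
replaced with two exact function values if $\epsilon'$ is added to the bound for
$\|x^{(R)}-x^*\|$.
\end{corollary}

\proof
Draw all matrices $G$ in advance. Each point of the method is $x^{(0)}$ plus a
linear function of the derivatives evaluated earlier, and this linear function
does not depend on $f$. The quotient $(f(x+hv)-f(x))/h$ differs from
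$v^T\nabla f(x)$ by at most $\frac12\om h\|v\|^2$, and $\nabla f$ is
$\om$-Lipschitz. By induction over the finitely many evaluations, the use of these
quotients moves $x^{(R)}$ by at most $\Gamma h$, where $\Gamma$ can be computed
from the matrices and the parameters. Choose $h>0$ with $\Gamma h\le\epsilon'$.
\qed

\begin{corollary}\label{cor.convex}
Let $f$ be convex and twice continuously differentiable with
$\tr(H(x)^{1/2})\le E$ for all $x$, and let $f$ have a minimizer within distance
$\varrho>0$ of $x^{(0)}$. Assume that $E$ and $\varrho$ are known. For
$\epsilon>0$, a point $x$ with $f(x)-\min f\le\epsilon$ can be found with
probability at least $1-\nu$ from
$$
\chi\big(1+E^2\varrho^2/\epsilon\big)\,
\Big(n+\frac{E\varrho}{\sqrt\epsilon}\Big)\ln\frac2\nu
$$
directional derivatives or exact function values.
\end{corollary}

\proof
Put $\um:=\epsilon/\varrho^2$ and
$\tilde f(x):=f(x)+\frac\um2\|x-x^{(0)}\|^2$. This function satisfies
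(\ref{bounds}) and (\ref{trace}) with $p=\frac12$, $\kappa=1+E^2/\um$ and
$T=n+E/\sqrt\um\ge\sqrt\kappa$. Its minimizer $\tilde x$ is within distance
$\varrho$ of $x^{(0)}$, and $\tilde f(\tilde x)\le\min f+\frac\epsilon2$. Apply
Theorem~\ref{thm1} with the reduction factor $1/(2\sqrt\kappa)$. For function
values, also apply Corollary~\ref{cor.values} with
$\epsilon'=\varrho/(2\sqrt\kappa)$. The result satisfies
$\|x-\tilde x\|\le\varrho/\sqrt\kappa$, and so
$f(x)\le\tilde f(x)\le\tilde f(\tilde x)+\frac\epsilon2$. The factors that depend
on $R\le C\ln(16\kappa)$ are absorbed in $\chi(\kappa)$.
\qed

The last corollary counts arithmetic operations on real numbers. It covers, for
example, regularized logistic regression. Let $\|X\|_*$ be the sum of the
singular values of $X$.

\begin{corollary}\label{cor.erm}
Let $f(x)=\phi(Xx)+\frac\um2\|x\|^2$ with a given matrix $X\in\re^{q\times n}$.
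Let $\phi$ be twice continuously differentiable with
$0\preceq\nabla^2\phi\preceq I$, and let $\nabla\phi$ be computable in $O(q)$
operations. Given a number $S\ge n+\|X\|_*/\sqrt\um$, the distance to $x^*$ can be
reduced by a factor $\epsilon\in(0,1)$, with probability at least $1-\nu$, in
$$
O\big(\chi(S)\,(q+n)\,S\,R\,\ln^2(2R/\nu)\big)
$$
operations, where $R=\lceil2\ln(1/\epsilon)\rceil$.
\end{corollary}

\proof
Add zero columns to $X$, and zero entries to $x^{(0)}$, so that $n$ is a power of
two. This at most doubles $S$. Put $A:=(I+X^TX/\um)^{1/2}$. Then $\tr A\le S$,
and $(H(x)/\um)^{1/2}\preceq A$ because the matrix square root is monotone.
One may take $\kappa=S^2$.

Let $U$ be the orthogonal Walsh--Hadamard matrix with its rows multiplied by
independent random signs, and substitute $x=U\tilde x$. Computing $XU$ takes
$O(qn\ln(2n))$ operations. Each column of $U$ has the form $\sigma/\sqrt n$ with
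a vector $\sigma$ of independent random signs. For unit vectors $v$ one has the
standard bound $\ex\exp(\frac14(v^T\sigma)^2)\le\sqrt2$. Jensen's inequality,
applied to the spectral decomposition of $A$, gives
$\ex\exp(\sigma^TA\sigma/(4\tr A))\le\sqrt2$. So with probability at least
$1-\nu/2$, all diagonal entries of $U^TAU$ are at most $t_i:=4S\ln(4n/\nu)/n$.
Apply Theorem~\ref{thm2} in the new variables with $p=\frac12$, these $t_i$, and
failure probability $\nu/2$.

Store each point together with its image under $XU$. Forming a new center in
$P_j$, or evaluating $n_j$ partial derivatives at a stored point, then takes
$O(n_j(q+n))$ operations. The update in $(NEST)$ takes $O(qn)$. Hence each
derivative counted in Theorem~\ref{thm2} accounts for $O(q+n)$ operations. As
$n\le S$, the powers of $\ln(2n)$ are absorbed in $\chi(S)$.
\qed

For a dense square matrix with $\|X\|_*=O(n\sqrt\um)$, and for fixed $\epsilon$
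and $\nu$, this is $n^{2+o(1)}$ operations, almost linear in the size of $X$.
The condition number may be of order $n^2$.

\subsection{A note on the sharpness of the bounds}

Let $f(x)=\frac\um2\|x-x^*\|^2$, where $x^*-x^{(0)}$ is standard normal. A
directional derivative reveals one linear functional of $x^*$. After at most
$n/2$ evaluations, $x^*$ is still conditionally standard normal in at least $n/2$
dimensions. So any method needs order $n$ evaluations to halve the distance with
constant probability. For fixed $\epsilon\le\frac12$, the order $n$ in the example
after Theorem~\ref{thm1} is therefore optimal. No lower bound is proved here for
$T\gg n$.

The factor $\chi(\kappa)$ arises because each level makes $O(s\ln s)$ calls in
order to bridge a factor $s^2$ in $\lambda$. Whether it can be replaced with a
power of $\ln\kappa$ remains open. The exponents of $s$ were chosen to keep the
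proof short, and they make the constants enormous. The results are statements
about complexity; the method is not proposed for computation in its present form.

\section{Conclusion}

The eigenvalue-wise analysis of fixed-step methods in \cite{hj} suggests that each
eigenvalue should cost only its own square root. Up to a factor $\kappa^{o(1)}$
and logarithms, this has been shown for all twice continuously differentiable
functions that satisfy (\ref{bounds}), when a pointwise bound for the trace of the
square root of the Hessian is known and the work is measured in directional
derivatives. With bounds for the diagonal of this square root, the same holds for
partial derivatives.

\subsection*{Appendix}

\noindent{\bf Proof of Lemma~\ref{lem.nag}.}
Assume $x_h=0$ and $h(0)=0$. Put $\omega:=(s^2+1)^{-1/2}$, so that
$\alpha=\omega^2$ and $\beta=\frac{1-\omega}{1+\omega}$. Define
$$
w^k:=x^k+(x^k-y^k)/\omega,\qquad W_k:=\big(2h(y^k)+\|w^k\|^2\big)^{1/2}.
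$$
Then $w^{k+1}=y^k+(y^{k+1}-y^k)/\omega$, with or without gradient errors.

First consider an exact step from $(x,y,w)$ to $(y^+,w^+)$, with
$g:=\nabla h(x)$ and $v:=(1-\omega)w+\omega x$. From $x-y=\omega(w-x)$ it follows
that $w^+=v-\omega g$. Smoothness, convexity and strong convexity give
\begin{gather*}
h(y^+)\le h(x)-\tfrac{\omega^2}2\|g\|^2,\\
h(x)\le h(y)+\omega g^T(w-x),\qquad h(x)\le g^Tx-\tfrac12\|x\|^2 .
\end{gather*}
Combining the last two inequalities with weights $1-\omega$ and $\omega$ gives
$h(x)\le(1-\omega)h(y)+\omega g^Tv-\frac\omega2\|x\|^2$. Hence
\begin{align*}
2h(y^+)+\|w^+\|^2&\le2(1-\omega)h(y)-\omega\|x\|^2+\|v\|^2\\
&\le(1-\omega)\big(2h(y)+\|w\|^2\big).
\end{align*}

A gradient error of norm at most $\xi$ moves $y^+$ by at most $\omega^2\xi$ and
$w^+$ by at most $\omega\xi$. The function $\sqrt{2h}$ is $1/\omega$-Lipschitz,
because $\|\nabla h\|^2\le2h/\omega^2$. So, for $i<k$,
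$$
W_{i+1}\le(1-\tfrac\omega2)W_i+\sqrt2\,\omega\xi,
\qquad\hbox{and thus}\qquad
W_k\le e^{-k\omega/2}W_0+3\xi .
$$
The point $x^k$ is a convex combination of $y^k$ and $w^k$, and both have norm at
most $W_k$. Also $W_0\le\sqrt{s^2+2}\,\|x^0\|$. The claim therefore holds with
$\tau_k:=\sqrt{s^2+2}\;e^{-k\omega/2}\le1.01\,s$. Finally $N\omega/2\ge5.4\ln s$,
so $\tau_N\le s^{-4}$.
\qed

\end{document}
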